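# An iterative method for split equality fixed point problems with order-preserving nonexpansive mappings in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split equality fixed point problem is studied in $L_p$ spaces, $1<p<\infty$, for mappings that are order-preserving and nonexpansive in norm. Such mappings need not be quasi-$\phi$-nonexpansive. We prove that finitely many values of such a mapping yield a hyperplane separating a non-fixed point from all fixed points within a prescribed distance. The number of values depends only on $p$ and on the ratio of the residual to that distance. This gives an inertial shrinking projection algorithm that converges strongly to the nearest solution of every consistent problem, with no compactness assumption and no weak continuity of the duality mapping. When a bound on the distance to the solutions is known, a prescribed residual is reached after a dimension-free, though very large, number of evaluations. For $p\ne2$, no deterministic method has such a bound if order preservation is dropped. Applications include a demiclosedness principle for pointwise convergent sequences of order-preserving nonexpansive mappings.

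*2020 Mathematics Subject Classification.* 47H09, 47H07, 47H06, 47J25.

*Key words and phrases.* split equality problem, order-preserving nonexpansive mapping, shrinking projection, demiclosedness.

## 1. Introduction

For a self-mapping $T$ of a real Banach space, write $F(T)$ for its set of fixed points. Let $E_1,E_2,E_3$ be real Banach spaces, let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators, and let $T:E_1\to E_1$ and $S:E_2\to E_2$. The *split equality fixed point problem* (SEFPP), which goes back to Moudafi [13], is to
$$\text{find } x^*\in F(T),\ y^*\in F(S)\ \text{ with }\ Ax^*=By^*. \tag{1.1}$$
Its solution set is denoted by $\Gamma$. The case $B=I$ is the split common fixed point problem of Censor and Segal [7].

In Hilbert spaces, iterative methods for (1.1) cover all nonexpansive mappings (see, e.g., Zhao [19]). There, a single value of $T$ gives a separating hyperplane. If $x\ne Tx$, then $F(T)$ lies in the half-space
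$$\{z:\|z-Tx\|\le\|z-x\|\},$$
which misses $x$. Half-spaces combine easily with a linear equation. In $L_p$, $p\neq 2$, this set is in general not convex.

Work in Banach spaces has usually met this difficulty by changing the class of mappings. Let $J_p$ be the generalized duality mapping and put $\phi_p(z,x)=\|z\|^p-p\langle z,J_px\rangle+(p-1)\|x\|^p$. A mapping with fixed points is *quasi-$\phi$-nonexpansive* if $\phi_p(z,Tx)\le\phi_p(z,x)$ for all $x$ and all $z\in F(T)$. This inequality is affine in $z$. Chidume, Romanus and Nyaba [9] treated (1.1) for such mappings, using $\phi_2$, in 2-uniformly convex spaces with weakly sequentially continuous duality mappings. Chidume, Adam and Adamu [8] proposed an inertial shrinking projection algorithm in $p$-uniformly convex spaces, in order to reach $L_p$ for $p>2$ without a compactness condition. Related Bregman methods appear in [2, 20].

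**Remark 1.1.** These results do not cover the nonexpansive mappings of $L_p$. Even a positive linear contraction on a two-dimensional $\ell_p$ space need not be quasi-$\phi$-nonexpansive (Example 5.1). Classical methods for nonexpansive mappings, such as that of Reich [16], find a fixed point but take no account of an additional linear equation. Matsushita and Takahashi [11] do obtain convex outer approximations of $F(T)$. Each of them, however, is the closed convex hull of an entire set of approximate fixed points, and so involves infinitely many values of $T$.

The aim of this paper is to solve (1.1) in $L_p$ for nonexpansive mappings that preserve order. This class contains positive linear contractions, obstacle maps $x\mapsto x\vee x_0$, translations, and resolvents of $m$-accretive operators with a comparison principle. It is closed under compositions and convex combinations. For this class and every $1<p<\infty$, we prove the following.

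1. Within any prescribed ball, the separating hyperplane of the Hilbert theory can be recovered from a dimension-free number of values of $T$ (Theorem 3.1). No adjoint or derivative of $T$ is used.
2. Every consistent problem (1.1) is solved by a strongly convergent algorithm that uses finitely many values of $T$ and $S$ per step. The two spaces may have different exponents (Theorem 3.2).
3. Browder's demiclosedness principle [4] holds for pointwise convergent sequences of such mappings (Theorem 4.3). The usual proof of a statement of this kind needs Opial's condition, which fails in $L_p[0,1]$ for $p\ne2$ [15].

To our knowledge these results are new for $p\ne2$. For outer approximation of fixed point sets in Hilbert space from the viewpoint of computability, see Neumann [14]. We assume nonexpansiveness in one $L_p$ norm only. Thus the $L_2$ theory, which applies to completely accretive operators [3], is not available.

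The main idea is that the positive directions $w$ along which one can move from a fixed point, while staying in $F(T)$, generate a closed cone that is convex in two ways: in the variable $w$ and in the variable $w^{p-1}$. The equation in (1.1) is linear in the first variable, while the resolvent of $I-T$ maximizes functionals that are linear in the second. A change of density, updated at each step, passes from one to the other. For linear mappings, changes of density are familiar from Ando's description of contractive projections [1]. Our update is a conditional gradient step in the sense of [10, 12], and the outer iteration follows the shrinking projection scheme of [17], with inertia as in [8].

## 2. Preliminaries

Let $E=L_p(\mu)$, where $\mu$ is $\sigma$-finite and $1<p<\infty$, and put $p'=p/(p-1)$. We write $\langle\cdot,\cdot\rangle$ for the integral of a product and $Jx=J_px=|x|^{p-2}x$. The maps $J$ and $J^{-1}$ are uniformly continuous on bounded sets, with estimates independent of $\mu$.

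**Definition 2.1.** $\mathcal O(E)$ is the class of mappings $T:E\to E$ such that $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and $Tx\le Ty$ whenever $x\le y$.

For $T\in\mathcal O(E)$, put $G=I-T$ and $r_T(x)=\|Gx\|$. The residual $r_T$ is 2-Lipschitz. The mapping $x\mapsto -T(-x)$ also belongs to $\mathcal O(E)$.

**Definition 2.2.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(\rho)\ge\rho$ and $\omega(0+)=0$. Its $k$-fold composition is denoted by $\omega^k$.

**Lemma 2.1** ([18]). *For $q\ge\max\{2,p\}$ there is $c=c(p,q)>0$ such that, for $x,y\in E$ and $t\in[0,1]$,*
$$\|(1-t)x+ty\|^q\le(1-t)\|x\|^q+t\|y\|^q-c\,t(1-t)\|x-y\|^q .$$

The next lemma is the standard $T$-accretivity inequality (see [6]).

**Lemma 2.2.** *If $T\in\mathcal O(E)$, then $\langle Gx-Gy,J((x-y)^+)\rangle\ge0$ for all $x,y\in E$.*

*Proof.* Since $(Tx-Ty)^+\le T(x\vee y)-Ty$, we have $\|(Tx-Ty)^+\|\le\|(x-y)^+\|$. Hölder's inequality gives
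$$\langle Tx-Ty,J((x-y)^+)\rangle\le\|(x-y)^+\|^p=\langle x-y,J((x-y)^+)\rangle.\qquad\square$$

The assertion about segments in the following lemma is classical [4, 5].

**Lemma 2.3.** *For each $d_0>0$ there is a modulus $\omega$, depending only on $p$ and $d_0$, with the following property. Suppose $T\in\mathcal O(E)$, $\|v_1-v_2\|\le d_0$ and $r_T(v_1),r_T(v_2)\le\rho$. Then $r_T(v)\le\omega(\rho)$ whenever $v$ is $v_1\vee v_2$, $v_1\wedge v_2$, or a convex combination of $v_1$ and $v_2$.*

*Proof.* In all cases $r_T(v)\le\rho+2d_0$, so we may assume $\rho\le1$.

Let $v=(1-t)v_1+tv_2$ and $d=\|v_1-v_2\|$. If $\min\{t,1-t\}\le\sqrt\rho$, then $r_T(v)\le\rho+2d_0\sqrt\rho$. Otherwise, the vectors $x=(v_2-Tv)/(1-t)$ and $y=(Tv-v_1)/t$ have norm at most $d+\sqrt\rho$. They satisfy
$$(1-t)x+ty=v_2-v_1,\qquad t(1-t)(x-y)=v-Tv.$$
Lemma 2.1 with $q=\max\{2,p\}$ gives $c\,r_T(v)^q\le(d+\sqrt\rho)^q-d^q$.

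Let $v=v_1\vee v_2$. Then $Tv\ge Tv_1\vee Tv_2\ge v-|Gv_1|-|Gv_2|$, so $\|(v-Tv)^+\|\le2\rho$. Put $x=v-v_1\ge0$. The identity
$$x+(Tv-v)^+=(Tv-v_1)+(v-Tv)^+$$
shows that $\|x+(Tv-v)^+\|\le\|x\|+3\rho$. Both summands on the left are nonnegative, so
$$\|(Tv-v)^+\|^p\le(\|x\|+3\rho)^p-\|x\|^p.$$
For $v_1\wedge v_2$, apply this to $x\mapsto-T(-x)$. All these bounds tend to $0$ with $\rho$, uniformly for $d,\|x\|\le d_0$. $\square$

In particular, $F(T)$ is closed and convex.

For $\lambda\ge1$, let $j$ be the least nonnegative integer with $(\lambda/(1+\lambda))^j\le\lambda^{-2}$. Define the approximate resolvent $U_\lambda v=y_j$ by
$$y_0=v,\qquad y_{i+1}=\frac{v+\lambda Ty_i}{1+\lambda}.$$
The number of evaluations of $T$ in $U_\lambda$ depends only on $\lambda$.

**Lemma 2.4.** *The point $Y=U_\lambda v$ satisfies*
$$\|Y+\lambda GY-v\|\le r_T(v)/\lambda,\qquad \|Y-z\|\le\|v-z\|+\lambda r_T(z)\quad(z\in E).$$

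*Proof.* We have $y_j+\lambda Gy_j-v=(1+\lambda)(y_j-y_{j+1})$, and this has norm at most $(\lambda/(1+\lambda))^j\lambda r_T(v)$. The second inequality follows by induction from
$$(1+\lambda)\|y_{i+1}-z\|\le\|v-z\|+\lambda\|y_i-z\|+\lambda r_T(z).\qquad\square$$

**Definition 2.3.** Fix $T\in\mathcal O(E)$ and a base point $u\in E$. For $\tau\in(0,1]$ and $\rho>0$, a vector $w$ is *$(\tau,\rho)$-admissible* if $w\ge0$ and $r_T(u+tw)\le\rho$ for all $t\in[0,\tau]$.

Admissibility persists when $\tau$ decreases or $\rho$ increases.

**Lemma 2.5.** *Let $b\ge1$, and let $\omega$ be the modulus of Lemma 2.3 for $d_0=2b$.*

*(a) If $r_T(u),r_T(v)\le\rho$ and $\|v-u\|\le2b$, then $\tau^{-1}(v-u)^+$ is $(\tau,\omega^2(\rho))$-admissible.*

*(b) Let $w,a$ be $(\tau,\rho)$-admissible, with norms at most $b$. Let $c_i,d_i\ge0$ and $c_i+d_i\le\gamma$ for $1\le i\le\ell$, where $\gamma\ge1$. Then $\max_i(c_iw+d_ia)$ and $\min_i(c_iw+d_ia)$ are $(\tau/\gamma,\omega^\ell(\rho))$-admissible.*

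*Proof.* For (a), apply Lemma 2.3 to $u\vee v$ and then to the segment from $u$ to $u\vee v$.

For (b), let $0\le t\le\tau/\gamma$. The point $u+t(c_iw+d_ia)$ is a convex combination of $u+t(c_i+d_i)w$ and $u+t(c_i+d_i)a$. All these points lie in the order interval $[u,u+w+a]$, whose diameter is at most $2b$. Apply Lemma 2.3 once to the convex combinations and $\ell-1$ times to the lattice operations. $\square$

## 3. Main results

### 3.1. Separation theorem

**Theorem 3.1.** *For each $1<p<\infty$ there are a nonincreasing function $N_p:(0,\infty)\to\mathbb N$ and a deterministic procedure $\operatorname{Sep}$ with the following property. Let $E=L_p(\mu)$, $T\in\mathcal O(E)$, $R>0$, and let $x\in E$ satisfy $r=\|x-Tx\|>0$. After at most $N_p(r/R)$ evaluations of $T$, the procedure returns a unit vector $g=\operatorname{Sep}(T,x,R)\in L_{p'}(\mu)$ such that*
$$\langle g,x-z\rangle\ge\tfrac14\|x-Tx\|\qquad\text{for all }z\in F(T)\text{ with }\|z-x\|\le R. \tag{3.1}$$
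*Apart from evaluations of $T$, it uses only linear combinations, lattice operations, pointwise products and powers, and integrals.*

*Proof.* There are four steps. No constant in the proof depends on $\mu$ or $T$. For $f\in E$ and $v\ge0$, put
$$L_f(v)=\langle f,Jv\rangle-\frac1{p'}\|v\|^p .$$

**Step 1.** We show that one approximate resolvent nearly maximizes $L_f$ over the admissible vectors.

**Claim 1.** *Given $b\ge1$ and $\beta>0$, there are $\sigma\in(0,1]$, a modulus $\omega_1$, and numbers $\bar\rho(\tau)\in(0,1]$ for $\tau\in(0,1]$, determined by $p,b,\beta$, such that the following holds. Let $0<\rho\le\bar\rho(\tau)$, $r_T(u)\le\rho$ and $\|f\|\le b$. Put*
$$a=\frac1{\sigma\tau}\big(U_\lambda(u+\sigma\tau f)-u\big)^+,\qquad\lambda=\rho^{-1/2}. \tag{3.2}$$
*Then $\|a\|\le\|f\|+1$, the vector $a$ is $(\sigma\tau,\omega_1(\rho))$-admissible, and*
$$L_f(v)\le L_f(a)+\beta\quad\text{for every $(\tau,\rho)$-admissible $v$ with }\|v\|\le b. \tag{3.3}$$

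Choose $\sigma\in(0,1]$ so that
$$(2b+1)\|Jv-Jv'\|\le\beta/2\quad\text{whenever }\|v\|\le b,\ \|v-v'\|\le\sigma(b+1).$$
Put $\vartheta=4b\sqrt\rho/(\sigma\tau)$. Choose $\bar\rho(\tau)\le 1$ so that $\rho\le\bar\rho(\tau)$ implies $\vartheta\le1$ and $\vartheta(3b)^{p-1}\le\beta/4$.

Write $Y=U_\lambda(u+\sigma\tau f)=u+\sigma\tau y$, so that $a=y^+$. Since $r_T(u+\sigma\tau f)\le3b$, Lemma 2.4 gives
$$\lambda GY=\sigma\tau(f-y)+\xi,\qquad\|\xi\|\le3b\sqrt\rho,\qquad\|y\|\le\|f\|+1 .$$
Hence $r_T(Y)\le6b\sqrt\rho$. Lemma 2.5(a) gives the admissibility of $a$, with $\omega_1(\rho)=\omega^2(\rho+6b\sqrt\rho)$.

For any $x'$ with $r_T(x')\le\rho$, we can write
$$\lambda(GY-Gx')=\sigma\tau(f-y+\xi'),\qquad\|\xi'\|\le\vartheta. \tag{3.4}$$
Take $x'=u$ and apply Lemma 2.2 to the pair $(Y,u)$. This gives $\langle f-y+\xi',Ja\rangle\ge0$. As $\langle y,Ja\rangle=\|a\|^p$, we obtain
$$L_f(a)\ge\frac1p\|a\|^p-\frac\beta4. \tag{3.5}$$
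Next take $x'=u+\tau v$ and apply Lemma 2.2 to the pair $(x',Y)$. With the corresponding $\xi'$,
$$\langle f-y+\xi',J((v-\sigma y)^+)\rangle\le0 .$$
Since $v\ge0$, we have $\|(v-\sigma y)^+-v\|\le\sigma(b+1)$. Therefore $\langle f-y,Jv\rangle\le3\beta/4$. By Young's inequality,
$$\langle y,Jv\rangle\le\langle a,Jv\rangle\le\frac1p\|a\|^p+\frac1{p'}\|v\|^p .$$
Thus $L_f(v)\le\|a\|^p/p+3\beta/4$. Together with (3.5), this proves Claim 1.

**Step 2.** We choose $f$ so that maximality for $L_f$ gives information about a prescribed linear functional.

Let $g\in L_{p'}$ be a unit vector, and put $e=|g|^{1/(p-1)}$, so that $\|e\|=1$. Let $\kappa=\frac12\min\{1,p-1\}$. For $\eta\in(0,1)$ and $w\ge0$, define
$$f(w)=g\,(w\vee\eta e)^{2-p}+\eta^{\kappa-p}(2\eta e-w)^+, \tag{3.6}$$
with $f(w)=0$ where $e=0$. The first term is the change of density. The second controls the set on which $w$ is small.

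**Claim 2.** *Let $\delta\in(0,1)$ and $\delta'=\delta^{p'}/(2p')$. There are $\eta,h,\beta\in(0,1)$, depending only on $p$ and $\delta$, such that the following holds. Let $w,Z\ge0$, $\|Z\|\le1$ and $f=f(w)$, and suppose that*
$$L_f(v)\le L_f(w)+2\beta\qquad\text{for }v\in\{0,\ Z,\ w+hZ\}. \tag{3.7}$$
*If $\langle g,w\rangle<\delta'$, then $\langle g,Z\rangle\le8\delta$.*

Choose $K_1,K_2$ so that, for all real $s\ge0$,
$$s\le\delta+\delta s^p+K_1s^{p-1},\qquad|(1+s)^{p-2}-1|\le\delta+K_2s^{p-1}. \tag{3.8}$$
Then choose $\eta$, $h$ and $\beta$, in this order, so that
$$\eta+2^p\eta^\kappa\le\delta'/2,\qquad\eta^{1-\kappa}\le\tfrac12,\qquad K_1(8\eta^{p-1-\kappa}+2\eta^{1-\kappa})\le\delta,$$
$$K_2(h/\eta)^{p-1}\le\delta,\qquad(\delta^{1/(p-1)}+h)^{p-1}\le2\delta,$$
$$2\beta\le\min\{\delta'/2,\ (p-1)h\delta\}.$$

Let $\nu$ be the probability measure $e^p\mu$. On $\{e>0\}$, put $t=w/e$, $\zeta=Z/e$, $\chi=\operatorname{sgn}g$, and
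$$\psi=f/e=\chi(t\vee\eta)^{2-p}+\eta^{\kappa-p}(2\eta-t)^+ .$$
Then $\int\zeta^p\,d\nu\le1$, and for $v\ge0$,
$$\langle f,Jv\rangle=\int\psi\,(v/e)^{p-1}d\nu,\qquad\langle g,v\rangle=\int\chi\,(v/e)\,d\nu .$$

*The test $v=0$.* Pointwise, $\psi t^{p-1}\le\chi t+\eta+2^p\eta^\kappa$. Since $\langle g,w\rangle<\delta'$, condition (3.7) yields
$$0\le L_f(w)+2\beta\le2\delta'-\|w\|^p/p' .$$
Consequently,
$$\|w\|^{p-1}\le\delta,\qquad L_f(w)+2\beta\le1. \tag{3.9}$$

*The test $v=Z$.* By (3.7) and (3.9), $\int\psi\zeta^{p-1}d\nu\le2$. On $P=\{t<\eta\}$ we have
$$\psi\ge\eta^{\kappa+1-p}-\eta^{2-p}\ge\tfrac12\eta^{\kappa+1-p}.$$
Outside $P$ we have $\psi\ge-t^{2-p}\ge-(\eta^{2-p}+1+t)$. Hölder's inequality gives $\int(\eta^{2-p}+1+t)\zeta^{p-1}d\nu\le\eta^{2-p}+2$. Therefore
$$\int_P\zeta^{p-1}d\nu\le2\eta^{p-1-\kappa}(4+\eta^{2-p})=8\eta^{p-1-\kappa}+2\eta^{1-\kappa}.$$
The first inequality in (3.8) now gives
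$$\int_P\zeta\,d\nu\le3\delta. \tag{3.10}$$

*The test $v=w+hZ$.* By (3.7), (3.9) and the mean value theorem,
$$\int\psi\big[(t+h\zeta)^{p-1}-t^{p-1}\big]d\nu\le(p-1)h(\|w\|+h)^{p-1}+2\beta\le3(p-1)h\delta .$$
The integrand is nonnegative on $P$. Outside $P$ it is at least
$$\begin{aligned}\chi t^{2-p}\big[(t+h\zeta)^{p-1}-t^{p-1}\big]&=(p-1)h\,\chi\zeta\int_0^1(1+\theta h\zeta/t)^{p-2}d\theta\\&\ge(p-1)h\big[\chi\zeta-\delta\zeta-K_2(h/\eta)^{p-1}\zeta^p\big],\end{aligned}$$
by the second inequality in (3.8). Integration gives $\int_{P^c}\chi\zeta\,d\nu\le5\delta$. Adding (3.10) proves Claim 2.

**Step 3.** We construct an admissible $w$ that satisfies (3.7).

**Claim 3.** *For $\delta\in(0,1)$ there are $b\ge3$, $\tau_*\in(0,1]$, $\rho_*>0$ and a modulus $\omega_*$, depending only on $p$ and $\delta$, such that the following holds. Let $\|g\|=1$, $0<\rho\le\rho_*$ and $r_T(u)\le\rho$. With a number of evaluations bounded in terms of $p,\delta,\rho$, one can compute a $(\tau_*,\omega_*(\rho))$-admissible $w$ with $\|w\|\le b$ such that either $\langle g,w\rangle\ge\delta'$, or*
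$$\langle g,(z-u)^+\rangle\le8\delta\qquad\text{for all }z\in F(T)\text{ with }\|z-u\|\le1. \tag{3.11}$$

Take $\eta,h,\beta$ from Claim 2. All constants chosen in this step depend only on $p$ and $\delta$.

*A bounded region.* Differentiating (3.6) in $w$ gives the pointwise estimate
$$|f(w)-f(w')|\le\big(|p-2|\eta^{1-p}+\eta^{\kappa-p}\big)|w-w'| .$$
Moreover, using Hölder's inequality when $p<2$,
$$\|f(w)\|\le\eta^{2-p}+2\eta^{\kappa+1-p}+(1+\|w\|)^{\max\{2-p,0\}} .$$
This bound grows sublinearly. Hence there is $b\ge3$ such that $\|f(w)\|\le b-2$ on
$$W=\{w\ge0:\|w\|\le b-1\}.$$
Take $\sigma,\omega_1,\bar\rho$ from Claim 1 for these $b,\beta$, and take $\omega$ from Lemma 2.5.

*A potential.* The value of $f(w)$ at a point $\xi$ of the measure space has the form $k(\xi,w(\xi))$. On $W$, define
$$\Psi(w)=\int\!\!\int_0^{w(\xi)^{p-1}}k(\xi,t^{1/(p-1)})\,dt\,d\mu(\xi),\qquad\Phi(w)=\Psi(w)-\frac1{p'}\|w\|^p .$$
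For $w,w'\in W$, put $w^\theta=J^{-1}((1-\theta)Jw+\theta Jw')\in W$. A change of variable and Fubini's theorem give
$$\Psi(w')-\Psi(w)=\int_0^1\langle f(w^\theta),Jw'-Jw\rangle\,d\theta. \tag{3.12}$$
In particular, $|\Psi(w')-\Psi(w)|\le b\|Jw'-Jw\|$. Thus $\Phi(0)=0$, $\Phi\le b^p$, and $\Phi$ is uniformly continuous on $W$, with an estimate depending only on $p$ and $b$.

For $s\in(0,1)$, let
$$M(w,a)=\big((1-s)w^{p-1}+sa^{p-1}\big)^{1/(p-1)} .$$
If $w,a\in W$, then $M(w,a)\in W$. Take $w'=M(w,a)$ in (3.12), so that $Jw'-Jw=s(Ja-Jw)$. Since $f$ is Lipschitz and $J^{-1}$ is uniformly continuous on bounded sets, we can fix $s$ so small that $2b^{p-1}\|f(w^\theta)-f(w)\|\le\beta/2$ for all $w,a\in W$ and $\theta\in[0,1]$. Also, $\|w\|^p=\|Jw\|^{p'}$ is a convex function of $Jw$. It follows that
$$\Phi(M(w,a))-\Phi(w)\ge s\big[L_{f(w)}(a)-L_{f(w)}(w)\big]-s\beta/2. \tag{3.13}$$

*Replacing $M$ by lattice operations.* As a function on $[0,\infty)^2$, $M$ is continuous, increasing, positively homogeneous, and positive away from the origin. It is convex for $p\ge2$ and concave for $p<2$. It is therefore the supremum, respectively the infimum, of its tangent linear forms, and these have nonnegative coefficients. By compactness of the segment joining $(1,0)$ to $(0,1)$, for each $\epsilon'>0$ there is a maximum or minimum $m$ of finitely many linear forms with nonnegative coefficients such that
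$$(1-\epsilon')M\le m\le M.$$
In the concave case, the finite minimum is multiplied by a factor slightly below $1$.

Fix $\epsilon'$ so small that $|\Phi(m(w,a))-\Phi(M(w,a))|\le s\beta/4$ on $W\times W$. Then $m(w,a)\in W$, and (3.13) gives
$$L_{f(w)}(a)>L_{f(w)}(w)+\beta\quad\Longrightarrow\quad\Phi(m(w,a))\ge\Phi(w)+s\beta/4. \tag{3.14}$$
Let $\ell$ be the number of forms in $m$, and let $\gamma\ge1$ bound their coefficient sums.

*The iteration.* Put $k_*=\lceil4b^p/(s\beta)\rceil$, $\tau_0=1$, $\rho_0=\omega^2(\rho)$, and
$$\tau_{k+1}=\frac{\sigma\tau_k}{2\gamma},\qquad\rho_{k+1}=\omega^\ell\big(\omega_1(\omega(\rho_k))\big).$$
The numbers $k_*$ and $\tau_k$ do not depend on $\rho$, whereas each $\rho_k$ is a modulus of $\rho$. Hence there is $\rho_*>0$ such that $\rho\le\rho_*$ implies $\omega(\rho_k)\le\bar\rho(\tau_k/2)$ for all $k\le k_*$. Put $\tau_*=\tau_{k_*}$ and $\omega_*(\rho)=\rho_{k_*}$.

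Start from $w_0=0$. At stage $k$, proceed as follows.

- Put $f_k=f(w_k)$, and compute $a_k$ from (3.2) with $(f,\tau,\rho)$ replaced by $(f_k,\tau_k/2,\omega(\rho_k))$.
- If $L_{f_k}(a_k)\le L_{f_k}(w_k)+\beta$, return $w=w_k$. Otherwise put $w_{k+1}=m(w_k,a_k)$.

By induction, Claim 1 and Lemma 2.5(b) show that $a_k,w_k\in W$ and that $w_k$ is $(\tau_k,\rho_k)$-admissible. By (3.14) and the bound $\Phi\le b^p$, the iteration stops at some $k\le k_*$.

Now let $z\in F(T)$ with $\|z-u\|\le1$, and put $Z=(z-u)^+$. By Lemma 2.5(a), $Z$ is $(1,\rho_0)$-admissible. By Lemma 2.5(b), the vectors $0$, $Z$ and $w_k+hZ$ are $(\tau_k/2,\omega(\rho_k))$-admissible, and their norms are at most $b$. Hence (3.3) and the stopping rule give (3.7). Claim 2 now proves Claim 3.

**Step 4.** We construct the separating functional.

Replace $T$ by $y\mapsto(4R)^{-1}T(4Ry)$ and $x$ by $x/(4R)$, so that $R=1/4$. If $r>1/2$, there is no fixed point within distance $1/4$ of $x$. In that case (3.1) is vacuous, and we return $J(x-Tx)/r^{p-1}$.

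Otherwise, let $\varepsilon$ be the power of $2$ with $\varepsilon\le r<2\varepsilon$. Take the constants of Claim 3 for $\delta=\varepsilon/128$, and put $c_0=\frac12(3\varepsilon/8)^{p-1}\delta'$. Choose $\tau\in(0,\tau_*]$ so that
$$b\,\|J(y-\tau v)-Jy\|\le c_0\qquad\text{whenever }\|y\|\le1,\ \|v\|\le b .$$
Put $i_*=\lceil1/(p\tau c_0)\rceil$. Finally, choose $\rho\in(0,1]$ so small that
$$\omega_*^{i_*}(\rho)\le\min\{\rho_*,\varepsilon/4\}. \tag{3.15}$$
These numbers depend only on $p$ and $\varepsilon$.

Compute $u_0=U_{1/\rho}x$. If $\|u_0-x\|>1/2$, Lemma 2.4 shows that (3.1) is again vacuous, and we return the same vector as above. Otherwise, Lemma 2.4 gives $r_T(u_0)\le\rho$.

Suppose that $i\le i_*$, $\|x-u_i\|\le1/2$ and $r_T(u_i)\le\omega_*^i(\rho)$. By (3.15),
$$d_i:=\|x-u_i\|\ge\tfrac12\big(r-r_T(u_i)\big)\ge3r/8 .$$
Put $g_i=J(x-u_i)/d_i^{p-1}$. Apply Claim 3 twice, with tolerance $\omega_*^i(\rho)$: first to $(T,u_i,g_i)$, and then to $(y\mapsto-T(-y),-u_i,-g_i)$. Call the outputs $w$ and $\tilde w$.

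Suppose first that $\langle g_i,v\rangle<\delta'$ for both $v=w$ and $v=-\tilde w$. Every $z$ in (3.1) satisfies $\|z-u_i\|\le1$, so adding the two instances of (3.11) gives $\langle g_i,z-u_i\rangle\le16\delta\le r/8$. Hence
$$\langle g_i,x-z\rangle\ge d_i-r/8\ge r/4,$$
and we return $g_i$.

Otherwise, let $v$ be the first of $w,-\tilde w$ with $\langle g_i,v\rangle\ge\delta'$, and put $u_{i+1}=u_i+\tau v$. Then $r_T(u_{i+1})\le\omega_*^{i+1}(\rho)$. By convexity of $\|\cdot\|^p$,
$$\|x-u_{i+1}\|^p\le d_i^p-p\tau\langle J(x-u_i-\tau v),v\rangle\le d_i^p-p\tau(d_i^{p-1}\delta'-c_0)\le d_i^p-p\tau c_0 .$$
Since $d_0<1$, this second case occurs fewer than $i_*$ times. The procedure therefore terminates.

The number of evaluations is bounded in terms of $p$ and $\varepsilon$. When $r/R\ge t>0$, only finitely many values of $\varepsilon$ can occur. Taking the largest of the corresponding bounds defines $N_p(t)$. $\square$

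### 3.2. Strong convergence theorem

Let $E_i=L_{p_i}(\mu_i)$ with $1<p_i<\infty$ for $i=1,2$, and put $q=\max\{2,p_1,p_2\}$. Equip $X=E_1\times E_2$ with the norm $(\|x\|^q+\|y\|^q)^{1/q}$. Write $\mathbb B(v,R)$ for closed balls and $P_C$ for metric projections in $X$.

Lemma 2.1 holds in $X$ with a constant $c=c(p_1,p_2)$. Apply it along the segment from $P_Cv$ to $z\in C$ and let $t\to0$. For every nonempty closed convex set $C$, this gives
$$c\|z-P_Cv\|^q\le\|z-v\|^q-\|P_Cv-v\|^q\qquad(z\in C). \tag{3.16}$$

Fix a positive number $\Lambda\ge\|A\|+\|B\|$. For $v=(x,y)$, define the residual
$$r(v)=\max\{\|x-Tx\|,\ \|y-Sy\|,\ \|Ax-By\|/\Lambda\}.$$
If $r(v)=0$, put $g(v,R)=0$. Otherwise, according to which term first attains the maximum, let $g(v,R)$ be
$$(\operatorname{Sep}(T,x,R),0),\qquad(0,\operatorname{Sep}(S,y,R)),\qquad\text{or}\qquad(A^*e^*,-B^*e^*)/\Lambda,$$
where $e^*\in E_3^*$ is a unit functional norming $Ax-By$. For $T\in\mathcal O(E_1)$ and $S\in\mathcal O(E_2)$, Theorem 3.1 gives
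$$\|g(v,R)\|\le1,\qquad\langle g(v,R),v-z\rangle\ge r(v)/4\quad\text{for }z\in\Gamma\cap\mathbb B(v,R). \tag{3.17}$$

**Theorem 3.2.** *Let $E_1,E_2$ be as above and let $E_3$ be any real Banach space. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators, let $T\in\mathcal O(E_1)$ and $S\in\mathcal O(E_2)$, and assume $\Gamma\ne\emptyset$. For $\alpha_n\in[0,1]$, generate $\{v_n\}$ by*
$$\begin{cases}v_0=v_1\in X,\quad R_1>0,\quad C_1=\mathbb B(v_1,R_1);\\ w_n=v_n+\alpha_n(v_n-v_{n-1});\\ H_n=\{z\in X:\langle g(w_n,4R_n),w_n-z\rangle\ge r(w_n)/4\};\\ C_{n+1}=C_n\cap H_n,\quad R_{n+1}=R_n,&\text{if }C_n\cap H_n\ne\emptyset;\\ C_{n+1}=\mathbb B(v_1,2R_n),\quad R_{n+1}=2R_n,&\text{otherwise};\\ v_{n+1}=P_{C_{n+1}}v_1,\quad n\ge1.\end{cases} \tag{3.18}$$
*Each step uses finitely many values of $T$ and $S$, and $\{v_n\}$ converges strongly to $P_\Gamma v_1$.*

*Suppose in addition that $R_1\ge D:=\operatorname{dist}(v_1,\Gamma)$. Then, for each $\varepsilon>0$, we have $r(w_n)\le\varepsilon$ for some $n\le1+c^{-1}(8D/\varepsilon)^q$. The number of evaluations of $T$ and $S$ needed to find the first such $w_n$ is bounded in terms of $p_1$, $p_2$ and $R_1/\varepsilon$ alone.*

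*Proof.* **Step 1.** We show that $\Gamma\cap\mathbb B(v_1,R_n)\subset C_n$ for all $n$.

Both $v_n$ and $v_{n-1}$ lie in $\mathbb B(v_1,R_n)$, so $\|w_n-v_1\|\le3R_n$. Every point of $\mathbb B(v_1,R_n)$ is therefore within $4R_n$ of $w_n$. By (3.17), $H_n$ contains $\Gamma\cap\mathbb B(v_1,R_n)$, and the assertion follows by induction.

In particular, the radius can be doubled only while $R_n<D$. Hence there is $n_0$ such that $R_n=R_{n_0}$ and $C_{n+1}=C_n\cap H_n$ for all $n\ge n_0$.

**Step 2.** We show that $\{v_n\}$ converges.

For $m\ge n\ge n_0$ we have $v_m\in C_n$. By (3.16),
$$c\|v_m-v_n\|^q\le\|v_m-v_1\|^q-\|v_n-v_1\|^q. \tag{3.19}$$
Thus $\|v_n-v_1\|$ is eventually nondecreasing, and it is bounded. By (3.19), $\{v_n\}$ is Cauchy. Let $v^*$ be its limit. Then also $w_n\to v^*$.

**Step 3.** We identify the limit.

For $n\ge n_0$ we have $v_{n+1}\in H_n$, so
$$r(w_n)\le4\|w_n-v_{n+1}\|\le4\big(\|v_{n+1}-v_n\|+\|v_n-v_{n-1}\|\big). \tag{3.20}$$
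By continuity, $r(v^*)=0$. Thus $v^*\in\Gamma\cap\mathbb B(v_1,R_{n_0})$, and so $D\le R_{n_0}$. The set $\Gamma$ is closed and convex, and Step 1 gives $P_\Gamma v_1\in C_n$ for $n\ge n_0$. Therefore $\|v^*-v_1\|\le D$, which means that $v^*=P_\Gamma v_1$.

**Step 4.** We count the evaluations.

If $R_1\ge D$, we may take $n_0=1$. Then (3.19) and (3.20) give
$$\sum_{n\ge1}r(w_n)^q\le8^q\sum_{n\ge1}\|v_{n+1}-v_n\|^q\le(8D)^q/c .$$
So at most $c^{-1}(8D/\varepsilon)^q$ indices have $r(w_n)>\varepsilon$. Each of these steps uses at most $2+\max_iN_{p_i}(\varepsilon/(4R_1))$ evaluations. $\square$

**Corollary 3.1.** *Let $\mu$ be finite, and let $1<p_1,p_2<\infty$. Suppose that $T\in\mathcal O(L_{p_1}(\mu))$ and $S\in\mathcal O(L_{p_2}(\mu))$ have a common fixed point. Let $A$ and $B$ be the inclusions into $L_1(\mu)$. Then the two components of the sequence (3.18) converge, in their respective norms, to the same common fixed point.*

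**Remark 3.1.** The theorem also applies to order-preserving nonexpansive self-mappings of an order interval or of the positive cone. It suffices to compose with the pointwise truncation onto that set. With $A=B=0$ and $S=I$, the algorithm computes the metric projection onto $F(T)$.

## 4. Applications

Throughout Sections 4.1 and 4.2, $E_1$ and $E_2$ are as in Theorem 3.2.

### 4.1. Split equality variational inclusion problem

**Theorem 4.1.** *For $i=1,2$, let $M_i:E_i\to2^{E_i}$ be $m$-accretive, with order-preserving resolvent $(I+M_i)^{-1}$. Let $A,B$ be as in Theorem 3.2, and suppose that the problem*
$$0\in M_1x,\qquad0\in M_2y,\qquad Ax=By$$
*has a solution. Then (3.18), with $T=(I+M_1)^{-1}$ and $S=(I+M_2)^{-1}$, converges strongly to the solution nearest to $v_1$.*

*Proof.* The resolvents belong to $\mathcal O(E_i)$, and their fixed points are the zeros of $M_i$. Apply Theorem 3.2. $\square$

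### 4.2. Split feasibility problem

**Theorem 4.2.** *Let $T\in\mathcal O(E_1)$, let $A:E_1\to E_2$ be bounded and linear, and let $Q\subset E_2$ be closed and convex. Suppose that $Ax\in Q$ for some $x\in F(T)$. In (3.18), take $B=I$, let $S$ be the metric projection onto $Q$, and replace $\operatorname{Sep}(S,y,R)$ by $J_{p_2}(y-Sy)/\|y-Sy\|^{p_2-1}$. Then $\{v_n\}$ converges strongly to a pair $(x^*,Ax^*)$ with $x^*\in F(T)$ and $Ax^*\in Q$.*

*Proof.* The metric projection is continuous, and $\langle J_{p_2}(y-Sy),Sy-z\rangle\ge0$ for $z\in Q$. Hence (3.17) holds, $r$ is continuous, and $\Gamma$ is closed and convex. The convergence proof of Theorem 3.2 uses nothing else about the mappings. $\square$

### 4.3. Demiclosedness and averaging

**Theorem 4.3.** *Let $E=L_p(\mu)$ with $1<p<\infty$. Let $T_n,T\in\mathcal O(E)$ satisfy $T_ny\to Ty$ for every $y\in E$. If $x_n\rightharpoonup x$ and $\|x_n-T_nx_n\|\to0$, then $Tx=x$.*

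*Proof.* Adding the constant vector $x_n-T_nx_n$ to $T_n$, we may assume $T_nx_n=x_n$. Suppose that $r=\|x-Tx\|>0$, and put $R=1+\sup_n\|x_n-x\|$. For large $n$ we have $\|x-T_nx\|\ge r/2$, and $g_n=\operatorname{Sep}(T_n,x,R)$ satisfies
$$\langle g_n,x-x_n\rangle\ge r/8. \tag{4.1}$$

These runs of the procedure involve finitely many possible values of $\varepsilon$ and a bounded number of tests. Along a subsequence, they all use the same constants and take the same branches. Then $g_n$ is obtained from $x$ by one fixed finite sequence of operations.

Each operation preserves norm convergence. For evaluations, $y_n\to y$ implies $T_ny_n\to Ty$, since the $T_n$ are nonexpansive. Linear and lattice operations and $J$ are continuous, and the divisors $d_i$ are bounded away from zero. Finally, (3.6) is a continuous pointwise function of $(J^{-1}g,w)$ with at most linear growth, so it defines a continuous map into $L_p$.

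Thus $g_n$ converges in norm along the subsequence. Since $x_n\rightharpoonup x$, this contradicts (4.1). $\square$

**Theorem 4.4.** *Let $\mu$ be a probability measure, $\Sigma$ a sub-$\sigma$-algebra, and $1<p<\infty$. Suppose that $T\in\mathcal O(L_p(\mu))$ maps $\Sigma$-measurable functions to $\Sigma$-measurable functions. Then $\mathbb E(z\mid\Sigma)\in F(T)$ for every $z\in F(T)$.*

*Proof.* Put $x=\mathbb E(z\mid\Sigma)$ and suppose that $Tx\ne x$. Every function computed by $\operatorname{Sep}(T,x,1+\|x-z\|)$ is $\Sigma$-measurable. Its output $g$ therefore satisfies $\langle g,x-z\rangle=0$, contrary to (3.1). $\square$

## 5. Illustrations

The first example shows why the usual half-spaces cannot be used, and where the weight in (3.6) comes from.

**Example 5.1.** Consider $\mathbb R^2$ with the $\ell_p$ norm, $p\ne2$. Let $v=(1,2)$ and $Ty=\langle y,Jv\rangle v/\|v\|^p$. This is a positive linear contraction with $F(T)=\mathbb Rv$. The normal of any half-space containing $F(T)$ must annihilate $v$. For $x=(1,0)$, however,
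$$\langle Jx-JTx,v\rangle=1-(1+2^p)^{2-p}\ne0 .$$
Hence $T$ is not quasi-$\phi$-nonexpansive. The vector $x-Tx$ is a positive multiple of $(2^{p-1},-1)$, so $J(x-Tx)$ does not annihilate $v$ either. In contrast, the pointwise product $v^{p-2}(x-Tx)$ is a positive multiple of $(2,-1)$, and it separates $x$ from $F(T)$. In general the correct weight is not known in advance, and Step 3 of the proof of Theorem 3.1 constructs a substitute for it.

The second example, based on the functions used by Opial [15], shows the role of order preservation.

**Example 5.2.** Let $E=L_p[0,1]$ with $p\ne2$. For a set $\Delta$ of measure $1/3$, let $z_\Delta$ equal $2^{1/(p-1)}$ on $\Delta$ and $-1$ elsewhere. Then
$$Jz_\Delta=3\cdot\mathbf 1_\Delta-1,\qquad m_p:=\int_0^1z_\Delta=\frac{2^{1/(p-1)}-2}{3}\ne0 .$$
The operator $T_\Delta x=\langle x,Jz_\Delta\rangle z_\Delta/\|z_\Delta\|^p$ is a linear contraction with fixed point set $\mathbb Rz_\Delta$. Take $E_2=E_3=\mathbb R$, $Ax=\int_0^1x$, $B=I$ and $S\equiv1$. Problem (1.1) has the solution $(z_\Delta/m_p,1)$, whose norm depends only on $p$.

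Consider any deterministic method that evaluates $T$ at most $N$ times. Run it with every answer equal to $0$. By Lyapunov's convexity theorem, there is a set $\Delta$ such that $\int_\Delta f=\frac13\int_0^1f$ when $f$ is the constant $1$, any queried function, or the first component of the output $(x,y)$. For this $\Delta$, the answers are the true values of $T_\Delta$, and $T_\Delta x=0$. Therefore
$$\|x-T_\Delta x\|+|Ax-By|+|y-Sy|\ge1 .$$
So, without order preservation, no deterministic method has an evaluation bound of the kind in Theorem 3.2.

Theorems 4.3 and 4.4 also fail without this hypothesis. Let $\Delta_n$ be the set where the fractional part of $nt$ is less than $1/3$. Then $T_{\Delta_n}\to0$ pointwise, while $z_{\Delta_n}\rightharpoonup m_p\ne0$. Moreover, $T_\Delta$ maps constants to $0$, so it preserves the constant functions, but it does not fix the mean of $z_\Delta$.

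**Remark 5.1.** The number of outer steps in Theorem 3.2 is polynomial in $D/\varepsilon$. The function $N_p$ obtained from our proof, however, involves repeated composition of moduli and is far too large for computation. Our results establish convergence and independence of the dimension, and we make no claim of practical efficiency. We do not know whether $N_p(t)$ can be taken polynomial in $1/t$ when $p\ne2$. The proof uses the pointwise form of $J_p$, and it does not cover Sobolev spaces or general Banach lattices.
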